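# The Memory Required for Fastest Convergence in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular Q-learning with averaging stores $O(d)$ numbers, where $d$ is the number of state-input pairs. Its asymptotic covariance equals that of the best matrix-gain algorithm, and linear memory also suffices for optimal worst-case sample complexity. It is shown here that discarding the matrix can nevertheless cost a polynomial factor in data.

Finite Markov decision processes are constructed, observed along one rapidly mixing trajectory, for which the solution of the empirical Bellman equation is accurate after $n_0$ transitions, as the Central Limit Theorem predicts. Up to logarithmic factors, *every* algorithm with fewer than $n_0/L^{13}$ bits of memory requires $Ln_0$ transitions. Here $n_0$ may be any power of $d$ strictly between $d$ and $d^2$, and $L$ is a positive power of $d$. This is an unconditional polynomial separation between model-free and model-based learning, in the tabular setting and with a single controller.

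## 1 Introduction

Watkins' algorithm keeps one number for each state-input pair. The Zap algorithm of Devraj and Meyn [1] also keeps a $d\times d$ matrix, and in their experiments it has far shorter transients when the discount factor $\beta$ is near one. Asymptotic theory does not explain this, since averaging attains the same optimal covariance with two vectors [2, 3]. The authors of [1] point to the lack of theory separating the two approaches. They close by asking for algorithms that combine low complexity, good transients and optimal covariance.

Behind this lies an older question [4]: can a model-free algorithm use data as efficiently as one that estimates the model? Following [5], "model-free" is understood here as a restriction on memory.

For tabular problems the evidence has favored a positive answer. With $H=1/(1-\beta)$ and costs in $[0,1]$, the worst-case sample complexity of accuracy $\varepsilon$ is $dH^3/\varepsilon^2$, up to logarithms [6, 7]. This rate was attained with linear memory for $\varepsilon\le1$ in [8], and for $\varepsilon\le\sqrt H$ in [9]. The monograph [10] lists optimality of model-free methods across all regimes as an open question, and the recent preprints [11, 12] report optimal worst-case bounds for such methods. Instance-dependent optimality is known as well, after a burn-in period that grows with $H$ [13].

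Known separations use function approximation or continuous state [14, 15]. To our knowledge, no polynomial separation has been obtained for finite Markov decision processes (MDPs).

**Contributions.** The benchmark in this paper is certainty equivalence: count the transitions, and solve the resulting Bellman equation. This procedure has no tuning parameters and uses no prior knowledge of the dynamics. Its competitor is any recursion whose state fits in $M$ bits. The competitor has unlimited computing power and may be designed for the family of models at hand.

Thm. 3.1 provides families on which certainty equivalence wins by a polynomial factor whenever $M$ is smaller than the size of its data set by a fixed power of $d$. In particular:

1. For no $\epsilon>0$ are $d^{2-\epsilon}$ bits enough to match certainty equivalence on every tabular MDP, even up to a factor $d^{o(1)}$.
2. Algorithms with $d^{1+o(1)}$ bits lose a factor $d^\delta$, for any $\delta<1/22$. This covers finite-precision versions of averaged, speedy and variance-reduced Q-learning.
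3. With restricted memory, the transient can last $dH$ steps up to logarithms, although the asymptotic covariance predicts accuracy polynomially sooner.

Several ideas are borrowed. The hidden task is a form of pointer chasing [16]. The MDP acts as the verifier in a public-coin interactive proof with little memory [17], and it checks claims by evaluating polynomials at random points [18]. Splitting a bit into shares to defeat partial observation is standard in cryptography [19]. The lower bound uses a hybrid argument in the spirit of [20], and the combination of information and Hellinger distance from [21]. Memory-sample tradeoffs for other problems are found in [22, 23, 24].

Section 2 contains background. Section 3 presents the main results, the construction and an overview of the proofs, and Section 4 concludes. Technical proofs are in the Appendix.

## 2 Matrix Gains, Certainty Equivalence and Memory

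### 2.1 Notation and assumptions

The state space $\mathsf X$ and input space $\mathsf U$ are finite, and $d=|\mathsf X||\mathsf U|$. The cost $c$ is known, and the controlled transition matrix $P$ is not. The Q-function solves
$$
Q^*(x,u)=c(x,u)+\beta P_uh^*(x),\qquad h^*(x)=\min_uQ^*(x,u). \tag{1}
$$
The value function of a stationary policy $\phi$ is denoted $h_\phi$, and $S_\phi Q(x)=Q(x,\phi(x))$.

As in [1], the data form a single trajectory $(X_n,U_n)$ generated by a randomized stationary policy, with invariant pmf $\varpi$. We take the simplest such policy: the inputs are i.i.d. and uniform.

### 2.2 Optimal covariance and certainty equivalence

For $y=(x,u)$, let $\varsigma^2(y)$ denote the variance of $h^*$ under $P_u(x,\cdot)$. For a deterministic optimal policy $\phi$, the optimal asymptotic covariance of [1] is
$$
\Sigma^*=G\,\mathrm{diag}(\beta^2\varsigma^2/\varpi)\,G^{\mathsf T},\qquad G=[I-\beta PS_\phi]^{-1}. \tag{2}
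$$

The *certainty-equivalence estimate* $\theta_n^{\rm CE}$ is the solution of (1) with $P$ replaced by the empirical transition matrix $\widehat P_n$. Rows that have not been visited are filled in arbitrarily.

This estimate needs no more storage than a matrix gain. With step-size $1/n$, the matrix $\widehat A_n$ of [1] determines $\widehat P_n$: its row sums give the visit frequencies, and its entries then give the transition frequencies. Newton-Raphson applied to the empirical version of (1) is policy iteration, which terminates at $\theta_n^{\rm CE}$.

### 2.3 Algorithms with bounded memory

An *algorithm with $M$ bits* is a recursion
$$
Z_{n+1}=f_n(Z_n,X_n,U_n,X_{n+1}),\qquad Z_n\in\{0,1\}^M .
$$
Its output is a function of $Z_n$: either an estimate $\theta_n$ of $Q^*$, or a deterministic stationary policy $\phi_n$. All maps are arbitrary. They may depend on $n$, $\beta$, $c$, the family of models, and an independent random seed that is not counted as memory.

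## 3 Q-Learning with Bounded Memory

### 3.1 Main results

**Theorem 3.1.** *Fix $a,\delta>0$ with $13\delta<a<1-9\delta$. For infinitely many $d$ there is a finite family $\mathcal P$ of controlled transition matrices, with three inputs, $d$ state-input pairs and a common initial state $x^\circ$, together with numbers*
$$
L=d^{\delta+o(1)},\quad n_0=d^{1+a+o(1)},\quad n_1=n_0\,d^{\delta+o(1)},\quad M_0=n_0\,d^{-13\delta+o(1)},\quad H_0=d^{a+\delta+o(1)} .
$$
*For each $\beta$ with $H\ge H_0$, there is a cost with values in $[0,2]$, common to the family, for which the following hold.*

*(i) Each $P\in\mathcal P$ has $0\le h^*\le1$ and $\varpi\ge1/(3d)$, and the law of $X_n$ is within $(2/3)^n$ of equilibrium in total variation. For each deterministic optimal policy, $\max_y\Sigma^*(y,y)=o(n_0)$.*

*(ii) For each $P\in\mathcal P$, with probability $1-o(1)$,*
$$
\sup_{n\ge n_0}\|\theta^{\rm CE}_n-Q^*\|_\infty=o(1).
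$$
*If $H\ge LH_0$, then on the same event the greedy policies $\phi$ of these estimates satisfy $\|h_\phi-h^*\|_\infty=o(1)$.*

*(iii) For each algorithm with $M_0$ bits and each $n\le n_1$, there is $P\in\mathcal P$ for which*
$$
\mathsf P\{\|\theta_n-Q^*\|_\infty\ge\tfrac13\}\ge\tfrac12-o(1).
$$
*If the output is a policy, the same bound holds for the event $h_{\phi_n}(x^\circ)\ge h^*(x^\circ)+\frac13$.*

The $o(1)$ terms are uniform in $P$, $\beta$ and the algorithm. The first consequence listed in the introduction follows on taking $\delta$ small and $a$ near $1-9\delta$. The second follows because a suitable $a$ exists whenever $\delta<1/22$. The third follows because the construction gives $n_1=\Theta(dH_0/\log^{12}d)$.

The separation also holds in the setting of the worst-case theory. There the data arrive in *sweeps*, each containing one independent transition from every pair.

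**Theorem 3.2.** *With $a,\delta$ as above, for infinitely many $d$ there is a finite family with two inputs, costs in $\{0,1\}$, and $H=d^{a+\delta+o(1)}$, with the following properties.*

*(i) On each member, certainty equivalence has error $o(H)$ after $d^{a+o(1)}$ sweeps, with probability $1-o(1)$.*

*(ii) An algorithm that retains at most $M_0=d^{1+a-13\delta+o(1)}$ bits between sweeps, and has error below $H/3$ with probability $2/3$ on each member, requires $\Omega(H/\log^{11}d)$ sweeps.*

At this accuracy, $H$ sweeps suffice for every MDP, up to logarithms [7]. With restricted memory, these easy models are therefore as hard as the worst case.

### 3.2 The family of models

Let $k$ be a large integer, and put
$$
m=2^k,\qquad L=\lceil m^{\delta/(1-9\delta)}\rceil,\qquad w=\lceil m^{a/(1-9\delta)}\rceil,\qquad R=k^6,\qquad \eta=k^{-3}.
$$
Fix a prime $q\in[Lk^8,2Lk^8]$. For large $k$ we have $L\le m^{1/13}$ and $q\le w\le m$. All estimates below are for large $k$.

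**Addresses.** The *rows* are the $m$ elements of $\{0,1\}^k$. The *columns* form a fixed subset of $\{0,1\}^k$ of size $w$. An *address* is a row-column pair. The model conceals a sequence of addresses $\xi_t=(i_t,j_t)$, $1\le t\le L+1$, of which only $\xi_1$ is fixed across the family. The first bit of $i_{L+1}$ is denoted $u^*$.

**Fingerprints.** For $i\in\{0,1\}^k$, let $g_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $i$, with the first bit as constant term. A *fingerprint* is a pair $(z,v)\in\mathbb F_q^2$, or the blank symbol $\perp$. The pair $(z,v)$ *matches* $i$ if $g_i(z)=v$, and $\perp$ matches everything.

A *fresh fingerprint* of $i$ is $(z,g_i(z))$, with $z$ uniform. It matches a given $i'\ne i$ for fewer than $k$ values of $z$.

**Contexts.** A *context* is a tuple
$$
\kappa=(t,I^+,J^+,I,J,r,s),\qquad 1\le t\le L,\quad 0\le s\le r<R,
$$
in which $I^+,J^+,I,J$ are fingerprints. We call $t$ its *layer*. The pair $(I^+,J^+)$ is a claim about $\xi_{t+1}$, and $(I,J)$ is a claim about $\xi_t$. The counters $r$ and $s$ record the numbers of tests and audits, which are defined below.

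**Hidden array.** A member of $\mathcal P$ is specified by the addresses and an array of bits $D(\kappa,\sigma,i,j)$, indexed by a context, an integer $1\le\sigma\le k$, and an address. The only constraint is that, for each context,
$$
\bigoplus_{\sigma=1}^kD(\kappa,\sigma,i_t,j_t)=\mathbb I\{I^+\text{ matches }i_{t+1}\text{ and }J^+\text{ matches }j_{t+1}\}. \tag{3}
$$

**Dynamics under inputs 0 and 1.** Each context has its own states, which carry out a *test* in four steps.

1. *Declaration.* The states are $(\kappa,\sigma,p)$, where $p$ is the parity of the bits declared so far. The test starts at $(\kappa,1,0)$. The input is the next declared bit $b$, except that $b=1\oplus p$ is forced when $\sigma=k$. With probability $1/k$, or probability one if $\sigma=k$, the process moves to the head of the lookup $(\kappa,\sigma,b)$. Otherwise it moves to $(\kappa,\sigma+1,p\oplus b)$.

2. *Lookup.* This is a deterministic chain of $8k$ states, followed by a binary tree of depth $k$ through which the inputs select a leaf $i$. From the leaf, the process moves to the *audit* state $(\kappa,i)$ with probability $\eta/w$. Otherwise a uniform column $j$ is drawn. If $D(\kappa,\sigma,i,j)=b$, the next state is the *offer* state $(\kappa,\sigma,b,j)$, and if not it is the head of the chain. At an offer state, input 0 returns to the head and input 1 *accepts* $j$.

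3. *Update.* At the audit state $(\kappa,i)$, the process moves to the state $\mathsf{fail}$ unless $I$ matches $i$. If it matches, $I$ is replaced by a fresh fingerprint of $i$, and both $r$ and $s$ increase by one. On acceptance of $j$, the process moves to $\mathsf{fail}$ unless $J$ matches $j$. If it matches, $J$ is replaced by a fresh fingerprint of $j$, and only $r$ increases.

4. *Continuation.* If now $r<R$, the test of the updated context starts. If $r=R$ and $s>k^4$, the next state is $\mathsf{fail}$. Otherwise, for $t>1$, the test of $(t-1,I,J,\perp,\perp,0,0)$ starts. For $t=1$, the next state is $\mathsf{goal}$ if $I,J$ match $i_1,j_1$, and $\mathsf{fail}$ if not.

From $x^\circ$, input $u\in\{0,1\}$ starts the test of $(L,(0,u),\perp,\perp,\perp,0,0)$. This is the claim that $u=u^*$. The states $\mathsf{goal}$ and $\mathsf{fail}$ are absorbing under inputs 0 and 1.

**Reset and cost.** Input 2 is a *reset*: the next state is uniform on $\mathsf X$. The cost is
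$$
c(x,0)=c(x,1)=(1-\beta)\,\mathbb I\{x\ne\mathsf{goal}\},\qquad c(x,2)=2 .
$$

There are $\Theta(L^9k^{76})\le m$ contexts, each with $\Theta(km)$ states. Hence $d=\Theta(mL^9k^{77})\le m^2$, which gives $m=d^{1-9\delta+o(1)}$ and $w=d^{a+o(1)}$. The quantities in Thm. 3.1 are
$$
n_0=dwk^{21},\quad T=\Big\lfloor\frac{dw}{1000k}\Big\rfloor,\quad n_1=LT,\quad M_0=\Big\lfloor\frac{mw}{L^4k^2}\Big\rfloor,\quad H_0=Lwk^{11}.
$$

### 3.3 Overview of proofs

By (3), the bits stored at $\xi_t$ encode $\xi_{t+1}$. A learner with a full record of the data can follow this chain after the fact. A learner with little memory must discover $\xi_t$ before it knows which transitions to watch, and must then wait about $dw$ steps to see them.

Two obstacles account for the details of the construction.

The first is that $Q^*$ must depend on the whole chain, although no state can hold an entire address. Fingerprints solve this problem: a false claim about $\xi_{t+1}$ almost always leads to a false claim about $\xi_t$.

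The second is that the same information now appears in many contexts. A learner could use whichever copy it sees first, and so avoid the wait. For this reason each copy is split into $k$ shares, with independent randomness in each context.

The model must also tolerate sampling error. Call a controlled transition matrix $P'$ *close* to $P$ if
$$
|P'_u(x,x')-P_u(x,x')|\le k^{-8}P_u(x,x'),\qquad u\in\{0,1\},\ x,x'\in\mathsf X .
$$
Its optimal value function is denoted $h'$.

**Proposition 3.3.** *Suppose that $H\ge H_0$, $P\in\mathcal P$, and $P'$ is close to $P$.*

*(i) $Q^*(x^\circ,u^*)=O(1/k)$ and $Q^*(x^\circ,1-u^*)\ge1-3/k$.*

*(ii) $\|h'-h^*\|_\infty=O(1/k)$.*

*(iii) If $H\ge LH_0$, each deterministic stationary policy that is optimal for $P'$ is $O(1/k)$-optimal for $P$.*

For the lower bound the model is drawn at random. The addresses $\xi_2,\dots,\xi_{L+1}$ are i.i.d. and uniform, and $D$ is uniform subject to (3).

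The learner is replaced by an *observer* that works in rounds. In each round, each entry of $D$ is *probed* independently with probability $1/10$. The observer sees the positions and values of all probed entries, and then updates its memory by an arbitrary randomized rule.

**Proposition 3.4.** *Fix the seed of an algorithm with $M$ bits that uses at most $n_1$ transitions. There is an observer with $M+\lceil\log_2d\rceil$ bits that simulates it in $L$ rounds, except on an event of probability $o(1)$.*

**Proposition 3.5.** *After $L$ rounds, an observer with $M$ bits guesses $u^*$ correctly with probability at most*
$$
\frac12+6L^2\sqrt{\frac{M}{mw}}+\frac{L}{m^2}.
$$

*Proof of Thm. 3.1.* Parts (i) and (ii) are proved in Section A.2. By Prop. 3.3 (i), an estimate with error below $1/3$ determines $u^*$, and so does a policy whose loss at $x^\circ$ is below $1/3$. By Props. 3.4 and 3.5, an algorithm with $M_0$ bits finds $u^*$ with probability at most $\frac12+o(1)$ when the model is random. The same bound therefore holds for some fixed $P\in\mathcal P$. ∎

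*Proof of Thm. 3.2.* Delete the reset, take $H=H_0$, and multiply the cost by $H$. The reset is never optimal, so the remaining Q-values are simply multiplied by $H$. After $wk^{21}$ sweeps, the empirical matrix is close to $P$ with probability $1-o(1)$, by (7) below. Prop. 3.3 then gives (i).

A sweep requires at most four column draws for each triple $(\kappa,\sigma,i)$. The simulation in Section A.3 thus produces $\lfloor w/80\rfloor$ sweeps from each round. By Prop. 3.5, $L\lfloor w/80\rfloor=\Omega(H/k^{11})$ sweeps are not enough. ∎

## 4 Conclusions

Asymptotic covariance and worst-case sample complexity both suggest that a table of Q-values is all the memory that tabular learning requires. Thm. 3.1 shows that this fails at finite sample sizes. To keep pace with certainty equivalence on every model, an algorithm may need almost as much memory as it would take to retain its data.

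The result has limits. The data are collected passively, and nothing is proved for learners that choose their own inputs. The upper bound concerns the exact solution computed from the stored matrix, and no claim is made about the transient of the Zap recursion itself. The logarithmic factors are large, and the exponent 13 is unlikely to be sharp.

It would be valuable to identify the exact tradeoff, and to learn whether any such gap exists for tabular TD-learning, where there is no minimization.

## A Appendices

### A.1 Proof of Prop. 3.3

Any policy that avoids the reset has value at most one, so the reset is never optimal. In this subsection, a *policy* is deterministic and stationary, with values in $\{0,1\}$. Note that $P$ is close to itself.

An *entrance* is the starting state of a context with $r=0$. It is *true* if $I^+,J^+,I,J$ match $i_{t+1},j_{t+1},i_t,j_t$ respectively, and *false* otherwise. The state $\mathsf{goal}$ is true and $\mathsf{fail}$ is false. The *exit* is the first entrance, $\mathsf{goal}$ or $\mathsf{fail}$ visited after time zero.

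Under a policy, a lookup consists of independent *trials* starting at the head of its chain. Each trial uses the same leaf and the same set of acceptable columns. The outcome of the lookup is an audit or the acceptance of some column. Its law is obtained by normalizing the corresponding transition probabilities from the leaf. For $P'$ close to $P$, and any column $j$ accepted with positive probability, it follows that
$$
\frac\eta2\le\frac{\mathsf P'\{\text{audit}\}}{\mathsf P'\{\text{accept }j\}}\le2\eta . \tag{4}
$$

Under $P'$, the point $z$ of a fresh fingerprint takes each value with probability at most $2/q$. If the next state does not record $z$, we define $z$ by drawing uniformly among the values consistent with that state.

**Lemma A.1.** *Suppose that $P'$ is close to $P$. For any policy and initial state:*

*(i) The mean time to reach $\{\mathsf{goal},\mathsf{fail}\}$ under $P'$ is $O(H_0/k)$.*

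*(ii) The probability of any set of exits under $P'$ is within a factor $1+O(1/k)$ of its probability under $P$.*

*Proof.* There are at most $LR$ tests. Each has at most $k$ declarations, and on average at most $2w/\eta$ trials of length $O(k)$. The mean time is thus $O(Lwk^{10})$.

The result of a test is determined by at most $k+2$ random choices: those in the declaration, the outcome of the lookup, and the update. The probability of each changes by a factor $1+O(k^{-8})$. At most $R$ tests precede the exit, and a start within a lookup adds at most one choice. The total factor is $(1+O(k^{-8}))^{R(k+2)+1}=1+O(1/k)$. ∎

**Lemma A.2.** *Suppose that $P'$ is close to $P$. Under $P'$:*

*(i) There is a policy for which, from each true entrance, the exit is true with probability at least $1-m^{-2}$.*

*(ii) For every policy, from each false entrance, the exit is true with probability at most $3/(Lk)$.*

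*Proof.* (i) In each context of layer $t$, declare the bits $D(\kappa,\sigma,i_t,j_t)$, select the leaf $i_t$, and accept only $j_t$. By (3), the forced last bit is also correct, so $j_t$ can be offered in each lookup. The fingerprints $I,J$ continue to match $i_t,j_t$. The exit is therefore true unless $s>k^4$.

By (4), each test ends in an audit with conditional probability at most $2\eta$. Hence
$$
\mathsf P'\{s>k^4\}\le2^{-k^4}(1+2\eta)^R\le2^{-k^4}e^{2k^3}\le m^{-2}.
$$

(ii) A *collision* occurs if a fresh fingerprint of a row $i\ne i_t$ matches $i_t$, or a fresh fingerprint of a column $j\ne j_t$ matches $j_t$. The probability of a collision in the layer is at most $2kR/q\le2/(Lk)$.

Call a test *wrong* if it ends with an audit of $i\ne i_t$ or the acceptance of $j\ne j_t$.

Suppose that there is no collision. If $I$ ever fails to match $i_t$, it never matches again, because it can be replaced only by a fingerprint of a row that it matches. The same holds for $J$. A wrong test either leads to $\mathsf{fail}$ or leaves such a mismatch. A true exit therefore requires that $I,J$ match initially, that none of the $R$ tests is wrong, and that $s\le k^4$.

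It remains to bound the probability of this event. Since the entrance is false and $I,J$ match initially, the right side of (3) is zero in every context visited in this layer.

Give each test a weight $W$. It equals $1$ if $j_t$ is accepted, and $1-\eta/3$ if $i_t$ is audited. It equals $0$ if the test is wrong or does not take place.

In any context, the $k$ bits that the policy would declare have odd parity. So for some $\sigma$ the declared bit differs from $D(\kappa,\sigma,i_t,j_t)$. The lookup for this $\sigma$ is selected with probability at least
$$
k^{-1}(1-1/k)^{k-1}(1-k^{-8})^k\ge1/(3k).
$$
Within this lookup there are two cases.

- If the policy selects the leaf $i_t$, then $j_t$ is never offered, and $W\le1-\eta/3$.
- If it selects another leaf, then an audit is wrong. By (4), the mean of $W$ is at most $1/(1+\eta/2)\le1-\eta/3$.

The conditional mean of each weight given the past is thus at most $1-\eta/(9k)$. On the event in question, the product of the $R$ weights is at least $(1-\eta/3)^{k^4}$. Markov's inequality bounds its probability by
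$$
(1-\eta/3)^{-k^4}\big(1-\eta/(9k)\big)^R\le e^{k/2-k^2/9}\le1/(Lk).
$$
Adding the probability of a collision completes the proof. ∎

*Proof of Prop. 3.3.* Let $h'_\phi$ denote the value of a policy under $P'$. If $\tau$ is the hitting time of $\mathsf{goal}$, then $h'_\phi(x)=1-\mathsf E'_x[\beta^\tau]$. Since $1-\beta^\tau\le\tau/H$, Lemma A.1 (i) gives
$$
0\le h'_\phi(x)-\mathsf P'_x\{\text{reach }\mathsf{fail}\}\le O\Big(\frac{H_0}{kH}\Big).
$$
Apply Lemma A.2 in each of at most $L$ layers. This gives
$$
h'\le\frac L{m^2}+O\Big(\frac{H_0}{kH}\Big)\ \text{ at true entrances},\qquad h'\ge1-\frac3k\ \text{ at false entrances}. \tag{5}
$$
Part (i) is the case $P'=P$.

Let $e'_\phi(x)$ and $e_\phi(x)$ denote the probabilities of a false exit under $P'$ and $P$. Then
$$
h'_\phi(x)\ge(1-3/k)\,e'_\phi(x),\qquad h'(x)\le e'_\phi(x)+O(1/k). \tag{6}
$$
The first bound holds because a false exit leads to $\mathsf{fail}$ with probability at least $1-3/k$. For the second, follow $\phi$ until the exit, act optimally thereafter, and use (5) and Lemma A.1 (i).

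Thus $h'=\min_\phi e'_\phi+O(1/k)$, and likewise $h^*=\min_\phi e_\phi+O(1/k)$. Lemma A.1 (ii) now gives (ii).

For (iii), let $\phi$ be optimal for $P'$. When $H\ge LH_0$, the bounds (5) and (6) give $e'_\phi=O(1/(Lk))$ at each true entrance. By Lemma A.1 (ii), the same holds for $e_\phi$. Under $P$, this policy therefore reaches $\mathsf{fail}$ from a true entrance with probability $O(1/k)$. For every $x$,
$$
h_\phi(x)\le e_\phi(x)+O(1/k)\le e'_\phi(x)+O(1/k)\le h'(x)+O(1/k),
$$
and (ii) completes the proof. ∎

### A.2 Proof of Thm. 3.1 (i) and (ii)

**Part (i).** A reset occurs with probability $1/3$ at each step. This gives the mixing bound, and $\varpi\ge1/(9|\mathsf X|)=1/(3d)$. The bound on $h^*$ was noted above, and it implies $0\le Q^*\le3$.

Let $\phi$ be optimal. With squares and products taken entrywise,
$$
\beta^2\varsigma^2=\beta^2PS_\phi(Q^*)^2-(Q^*-c)^2\le-[I-\beta PS_\phi](Q^*)^2+2cQ^* .
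$$
Apply the non-negative matrix $G$ to obtain $G(\beta^2\varsigma^2)\le6Gc=6Q^*\le18$.

If $\varsigma^2(y')>0$, then $G(y,y')\le2w/\eta$. Indeed, a reset pair can occur only at time zero. Any other such pair occurs at most once, or at most once per trial of a single lookup. From (2),
$$
\Sigma^*(y,y)=\sum_{y'}\frac{G(y,y')^2\beta^2\varsigma^2(y')}{\varpi(y')}\le3d\cdot\frac{2w}\eta\cdot18=108\,dwk^3=o(n_0).
$$

**Part (ii).** Generate the trajectory from independent i.i.d. lists of next states, with one list for each pair.

In each block of two steps, a given pair is visited with conditional probability at least $1/(3d)$. By Chernoff's bound, with probability $1-o(1)$ every pair is visited at least $N=wk^{21}/12$ times before time $n_0$.

Each nonzero transition probability under inputs 0 and 1 is at least $\eta/w$. Zero probabilities are estimated exactly. The multiplicative Chernoff bound shows that the probability of a relative error above $k^{-8}$, for some such entry and some number of samples $\nu\ge N$, is at most
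$$
d^2\sum_{\nu\ge N}2\exp\Big(-\frac{\nu}{3wk^{19}}\Big)\le m^{O(1)}e^{-k^2/36}=o(1). \tag{7}
$$
So with probability $1-o(1)$, $\widehat P_n$ is close to $P$ for all $n\ge n_0$.

Hoeffding's inequality, with the same union bound, gives $|(\widehat P_n-P)h^*|\le1/k$ on the reset rows. On the other rows this follows from closeness. Prop. 3.3 with $P'=\widehat P_n$ then yields
$$
\|\theta_n^{\rm CE}-Q^*\|_\infty\le\|h'-h^*\|_\infty+\|(\widehat P_n-P)h^*\|_\infty=O(1/k),
$$
along with the assertion about greedy policies. ∎

### A.3 Proof of Prop. 3.4

The observer simulates $T$ transitions in each round, stopping when the algorithm stops. Between rounds it retains the memory of the algorithm and the current state. Only the transitions from leaves depend on the hidden data.

**Column draws.** Fix a round and a triple $(\kappa,\sigma,i)$. Let $B$ be the set of columns $j$ for which $D(\kappa,\sigma,i,j)$ is probed. Draw an infinite i.i.d. uniform sequence of columns. Then draw a permutation $\pi$ of the columns, uniformly among those that map the first $|B|$ distinct values of the sequence onto $B$.

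Given the sequence and $|B|$, the set $B$ is uniform among sets of its size, so $\pi$ is a uniform permutation. The image of the sequence under $\pi$ is therefore i.i.d. uniform, and independent of $D$ and the past. Its first $|B|$ terms lie in $B$.

Use this image for the column draws at the leaf $i$ of the two lookups $(\kappa,\sigma,0)$ and $(\kappa,\sigma,1)$. The resulting trajectory has the correct law. The observer can compute it unless, in some round, some triple requires more than $|B|$ draws.

We have $\mathsf P\{|B|<w/20\}\le e^{-w/80}$. It thus suffices to show that no triple requires more than $w/20$ draws in a round.

**Visits to leaves.** Except with probability $n_1(2/3)^{8k}\le m^4(2/3)^{8k}=o(1)$, every $8k$ consecutive inputs include a reset.

The path from the head of a lookup to a leaf has $9k+1$ states. Under inputs 0 and 1, each of these other than the head has a unique predecessor. So, off the exceptional event, each visit to the leaf comes from a reset that landed on this path fewer than $8k$ steps earlier. Distinct visits come from distinct resets.

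At each step, a reset to a given state occurs with probability $1/d$, independently of the past. The number of draws for a triple in one round is thus bounded by a binomial variable with mean
$$
(T+8k)(18k+2)/d\le w/40 .
$$
This variable exceeds $w/20$ with probability at most $e^{-w/120}$. A union bound over at most $d$ triples and $L$ rounds completes the proof. ∎

### A.4 Proof of Prop. 3.5

In this subsection $Z_e$ denotes the memory of the observer after round $e$, and $B^e$ the array of probe indicators in that round. The *cell* $C_t$ is the set of indices $(\kappa,\sigma,i_t,j_t)$ with $\kappa$ in layer $t$. Put $F_e=\bigcup_{t>e}C_t$.

To *repair* $C_t$ using given probes, do the following for each context in layer $t$. Take the least $\sigma$ whose entry in $C_t$ is not probed, or $\sigma=1$ if all are probed, and set that bit so that (3) holds. Two properties are used.

**(R1)** If the contents of a cell are uniform and independent of all other variables, then after repair they are uniform subject to (3), conditionally on those variables.

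**(R2)** In any one round, the repairs alter no probed bit, except with probability at most $m\cdot10^{-k}\le m^{-2}$. This holds because there are at most $m$ contexts.

Consider the following *delayed experiment*. The addresses are drawn as before, but the array starts out uniform and independent of them. In round $e$ the observer sees the current array through $B^e$. *Afterwards*, $C_e$ is repaired using $B^e$.

In this experiment, $Z_e$ depends on the addresses only through $\xi_1,\dots,\xi_e$. The next lemma shows that it retains almost nothing about the later cells.

**Lemma A.3.** *Stop the delayed experiment after round $e\ge1$ and its repair, and write $F=F_e$. Let $\Xi$ consist of all the addresses, $Z_e$, and the current array outside $F$. Let $D'$ be uniform bits on $F$, and $B'$ fresh probe indicators on $F$, independent of each other and of everything else given the addresses. Then the laws of $(\Xi,D_F,B^e_F)$ and $(\Xi,D',B')$ differ in total variation by at most*
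$$
\varepsilon:=3L\sqrt{M/(mw)} .
$$

*Proof.* Condition throughout on $\xi_1,\dots,\xi_e$, and on the initial array and the probes $B^1,\dots,B^e$ in layers $1,\dots,e$. Let $\Omega$ be the set of indices in the remaining layers, and let $D$ and $B^\ell$ now denote restrictions to $\Omega$.

The array $D$ is uniform and has not been altered. The later addresses are independent of $(D,B^1,\dots,B^e,Z_e)$, and each $\omega\in\Omega$ lies in $F$ with probability $1/(mw)$. Moreover, $\Xi$ is a function of the addresses, $Z_e$ and $D_{\Omega\setminus F}$. Mutual information $\mathcal I$ is measured in nats.

*Step 1: replacing the probes.* Order $\Omega$ arbitrarily. The indicators $B^e_\omega$ are independent of each other and of $D$. For each fixed $F$, the chain rule gives
$$
\mathcal I(B^e_F;Z_e,D)\le\sum_{\omega\in F}\mathcal I(B^e_\omega;Z_e\mid D,B^e_{<\omega}).
$$
The same sum over all of $\Omega$ equals $\mathcal I(B^e;Z_e\mid D)\le M\ln2$. So the left side has mean at most $M/(mw)$ over $F$. By Pinsker's and Jensen's inequalities, replacing $B^e_F$ by $B'$ costs at most $\sqrt{M/(mw)}$ in total variation.

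*Step 2: the effect of one entry.* For pmfs on $\{0,1\}^M$, write $\rho(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This distance dominates total variation, its square is at most the relative entropy, and it does not increase under a Markov kernel.

Fix $D$. Let $K_\ell(z)$ be the law of $Z_\ell$ given $Z_{\ell-1}=z$. Let $K^\omega_\ell(z)$ be the same law, given also that $\omega$ is not probed in round $\ell$. For fixed $D$ and $z$,
$$
\mathcal I(B^\ell_\omega;Z_\ell)\ge\tfrac9{10}\,\mathrm{KL}\big(K_\ell^\omega(z)\,\|\,K_\ell(z)\big).
$$
By independence of the probes, the left side sums over $\omega$ to at most $M\ln2$. Hence
$$
\sum_\omega\rho\big(K^\omega_\ell(z),K_\ell(z)\big)^2\le M\qquad\text{for all }D,\ z,\ \ell. \tag{8}
$$

Let $\mu_D$ be the law of $Z_e$ given $D$. Let $\mu_D^{\omega,\ell}$ be its law when $\omega$ is never probed after round $\ell$. Then $\mu_D^{\omega,e}=\mu_D$, while $\mu_D^\omega:=\mu_D^{\omega,0}$ does not depend on the bit $D_\omega$. Consecutive laws differ only in round $\ell$, so
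$$
\rho\big(\mu_D^{\omega,\ell},\mu_D^{\omega,\ell-1}\big)^2\le\mathsf E\Big[\rho\big(K_\ell(Z_{\ell-1}),K^\omega_\ell(Z_{\ell-1})\big)^2\,\Big|\,D\Big].
$$
Here $Z_{\ell-1}$ has its unmodified law, which is the same for every $\omega$. The triangle inequality, Cauchy-Schwarz and (8) give
$$
\sum_\omega\rho(\mu_D,\mu^\omega_D)^2\le L^2M. \tag{9}
$$

*Step 3: replacing the contents.* Let $D^F$ be $D$ with its entries in $F$ resampled. The Efron-Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. Apply it to each coordinate of $\sqrt{\mu_D}$, as a function of $D_F$. Since $\mu_D^\omega$ does not depend on $D_\omega$, for each fixed $F$,
$$
\mathsf E\,\rho(\mu_D,\mu_{D^F})^2\le2\sum_{\omega\in F}\mathsf E\,\rho(\mu_D,\mu_D^\omega)^2 .
$$
By (9), the right side has mean at most $2L^2M/(mw)$ over $F$.

If $Z_e$ is drawn from $\mu_{D^F}$ in place of $\mu_D$, the law of $(Z_e,D_{\Omega\setminus F})$ is unchanged, and $D_F$ becomes independent of this pair. Replacing $D_F$ by $D'$ therefore costs at most $L\sqrt{2M/(mw)}$. Adding the cost from Step 1 gives the lemma. ∎

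*Proof of Prop. 3.5.* Define two sequences of experiments. Each begins with $e$ rounds of the delayed experiment, then modifies the cells in $F_e$, and runs the remaining rounds with the array held fixed.

- In $\mathcal H_e$, $0\le e\le L$, these cells receive new contents, uniform subject to (3).
- In $\mathcal H'_e$, $1\le e\le L$, these cells are repaired using $B^e$.

The true experiment is $\mathcal H_0$. In $\mathcal H_L$, the final memory $Z_L$ is independent of the uniform bit $u^*$. We compare the laws of $(u^*,Z_L)$ in total variation.

First compare $\mathcal H'_e$ with $\mathcal H_e$. The remainder of $\mathcal H'_e$ depends on the first $e$ rounds only through $(\Xi,D_{F_e},B^e_{F_e})$. Substitute $(D',B')$ for the last two variables, at cost $\varepsilon$ by Lemma A.3. By (R1), the result is $\mathcal H_e$.

Next compare $\mathcal H'_e$ with $\mathcal H_{e-1}$. After $e-1$ delayed rounds, $\mathcal H'_e$ draws $B^e$, lets the observer look, and then repairs every cell in $F_{e-1}$. Make two changes.

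1. Before round $e$, replace the contents of $F_{e-1}$ by independent uniform bits. This costs at most $\varepsilon$ by Lemma A.3, and nothing if $e=1$.
2. Perform the repairs before the observer looks. By (R2), this costs at most $m^{-2}$.

By (R1), the repaired cells are now uniform subject to (3), conditionally on $B^e$, the addresses, $Z_{e-1}$ and the rest of the array. The result is $\mathcal H_{e-1}$.

The distance between $\mathcal H_0$ and $\mathcal H_L$ is therefore at most $L(2\varepsilon+m^{-2})$, which is the stated bound. ∎

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $d$, $H$ | number of state-input pairs; horizon $1/(1-\beta)$ |
| $m=2^k$, $w$, $L$ | numbers of rows, columns and layers |
| $q$, $R$, $\eta/w$ | field size; tests per layer; audit probability per trial |
| $\xi_t=(i_t,j_t)$, $u^*$ | hidden address in layer $t$; first bit of $i_{L+1}$ |
| $\kappa$, $D$ | context; hidden array |
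| $C_t$, $F_e$ | cell at $\xi_t$; union of the cells after layer $e$ |
| $T$, $B^e$ | transitions per round; probes in round $e$ |
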